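\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry,enumerate}
\usepackage[round]{natbib}
\usepackage{mathpazo}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\vspace{5pt}}
\newcommand{\property}[2]{\vspace{5pt}\noindent\textbf{#1:} #2\vspace{5pt}}
\newcommand{\claim}[1]{\vspace{5pt}\noindent{\bfseries\boldmath #1}}

\begin{document}

\title{Merging and splitting endowments in economies with single-peaked preferences: a characterization of the proportional reallocation rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a one-commodity economy with single-peaked preferences and positive individual endowments, we ask which reallocation rules prevent an agent from gaining by splitting her endowment with a guest, and two agents from both strictly gaining by merging theirs. We show that these two requirements, with no other axiom, force the \emph{proportional} reallocation rule on every economy with excess demand. They do not do so under excess supply. Together with the \emph{own-peak-only} property and the \emph{endowments lower bound}, they characterize the rule on the whole domain, and the four axioms are independent. We also correct two claims of Bonifacio (2023) about iterative reallocation rules.

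\vspace{5pt}
\noindent\emph{Journal of Economic Literature} Classification Numbers: D63, D71, D82
\end{abstract}

\section{Introduction}

This paper is concerned with the reallocation of a non-disposable commodity among agents who own positive amounts of it and have single-peaked preferences. Think of firms that exchange production quotas at a regulated price. A firm may register part of its quota under a subsidiary, which then reports whatever preference suits the firm. Two firms may also register their quotas under a single name. We look for the rules under which neither operation pays.

\cite{Bonifacio} brings to this model the variable population manipulations of \cite{Thomson14}. He shows that the \emph{proportional reallocation rule}, which rations agents in proportion to their endowments, is immune to splitting, and he leaves open which properties immunity to merging or to splitting requires. We ask what happens when the two are imposed together. The requirements are the following:

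\begin{enumerate}[(i)]
\item No agent gains by handing part of her endowment to a guest and collecting both assignments. This is \emph{endowments-splitting-proofness}.
\item No two agents both strictly gain when one of them enters with the two endowments and they divide her assignment. We call this \emph{weak endowments-merging-proofness}.
\end{enumerate}

Our first result is that every rule satisfying (i) and (ii) selects the proportional reallocation in every economy with excess demand (Theorem \ref{demand}). Nothing else is assumed: the rule could a priori be inefficient or discontinuous, favor some names, or use entire preference relations. Under excess supply the same conclusion is false. It is restored if the rule is \emph{own-peak-only} (an agent's assignment depends on her own preference only through its peak) and meets the \emph{endowments lower bound} (nobody prefers her endowment to her assignment). These are the two standing assumptions of \cite{Bonifacio}. Together with (i) and (ii), they characterize the proportional reallocation rule (Theorem \ref{main}). Under them, ruling out the two pairwise manipulations therefore yields efficiency, anonymity, strategy-proofness, and immunity to any combination of merging, splitting, withholding and misreporting that strictly benefits every member of a coalition (Corollary \ref{coalitions}).

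The form of (ii) matters. In the definition of \cite{Bonifacio}, one of the merging agents may be left indifferent. No rule satisfies that stronger property together with (i). Nor does any efficient rule that meets the endowments lower bound satisfy it (Theorem \ref{nomerge}). Moreover, no efficient and one-sided endowments monotonic rule satisfies (i) (Theorem \ref{nosplit}). These facts correct two claims of that paper, namely that all of its \emph{iterative} rules are endowments-merging-proof and that at least one is endowments-splitting-proof. No iterative rule has either property.

The best-known characterizations with single-peaked preferences combine efficiency, strategy-proofness and an equity condition, and lead to uniform rules \citep{Sprumont91,Ching94,Klaus98}. The link between merging, splitting and proportionality comes instead from claims problems \citep{ONeill82,deFrutos99,Ju03,JMS07}; see also \cite{CPR19} on block rewards. Recently, \cite{Schlegel26} and \cite{SM26} have singled out proportional division by immunity to merging and splitting within families of consistent and path-independent rules. In those models, more is always better and the characteristics of merging agents are added. The two immunity requirements then say that a group's total award is invariant. Here that identity is not available, and the proportional reallocation rule itself violates it. A merger deletes a peak, a split creates one, a manipulation can fail by delivering too much, and (ii) is silent whenever one of the two agents receives her peak.

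Section \ref{prelim} contains the model and the properties. In Section \ref{proportional} we define and characterize the proportional reallocation rule. Section \ref{manip} draws the consequences for the four manipulations of \cite{Bonifacio}, and Section \ref{final} concludes. The appendices establish the independence of the axioms and prove a combinatorial lemma.

\section{Preliminaries}\label{prelim}

\subsection{Model}

The set of \textbf{potential agents} is $\mathbb{N}$. An \textbf{economy} $e=(R,\omega)$ consists of a finite nonempty set $N\subset\mathbb{N}$ and, for each $i\in N$, an endowment $\omega_i>0$ and a complete, transitive and continuous preference $R_i$ on $\mathbb{R}_+$, with strict part $P_i$. Preferences are \textbf{single-peaked}: there is $p_i\in\mathbb{R}_+$ such that $aP_ib$ whenever $b<a\le p_i$ or $p_i\le a<b$. Every such preference is admissible. In particular, two amounts on opposite sides of a given peak can be ranked either way.

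We write $\omega(S)=\sum_{i\in S}\omega_i$, $\Omega=\omega(N)$, and $z(e)=\sum_{i\in N}p_i-\Omega$. The economy has \textbf{excess demand} if $z(e)\ge0$ and \textbf{excess supply} if $z(e)<0$. A \textbf{reallocation rule} $\varphi$ assigns to each economy a vector $\varphi(e)\in\mathbb{R}^N_+$ whose coordinates add up to $\Omega$.

For distinct $i,j\in N$, let $e^{j\to i}$ be the economy in which $j$ is absent, $i$ has preference $R_i$ and endowment $\omega_i+\omega_j$, and everything else is as in $e$. Passing from $e$ to $e^{j\to i}$ is a \textbf{merger}. Passing from $e^{j\to i}$ to $e$ is a \textbf{split} by $i$ with \textbf{guest} $j$. Neither operation changes $\Omega$.

\subsection{Basic properties}

The first three properties are standard. Efficiency is stated in its usual same-sided form.

\property{Own-peak-only}{If $e'$ is obtained from $e$ by replacing $R_i$ with a preference that has the same peak, then $\varphi_i(e')=\varphi_i(e)$.}

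\property{Endowments lower bound}{For each $e$ and each $i\in N$, $\varphi_i(e)R_i\omega_i$.}

\property{Efficiency}{For each $e$ and each $i\in N$, $\varphi_i(e)\le p_i$ if $z(e)\ge0$, and $\varphi_i(e)\ge p_i$ if $z(e)\le0$.}

Next come the two immunity requirements. When no confusion can arise, we drop the word ``endowments'' from their names.

\property{Endowments-splitting-proofness}{For each $e$ and all distinct $i,j\in N$, we have $\varphi_i(e^{j\to i})\,R_i\,[\varphi_i(e)+\varphi_j(e)]$.}

\property{Weak endowments-merging-proofness}{For each $e$ and all distinct $i,j\in N$, there is no $(y_i,y_j)\in\mathbb{R}^2_+$ with $y_i+y_j=\varphi_i(e^{j\to i})$, $y_iP_i\varphi_i(e)$, and $y_jP_j\varphi_j(e)$.}

The following fact is implicit in Lemmas 1 and 2 of \cite{Bonifacio}.

\begin{lemma}\label{between}
If $\varphi$ is own-peak-only and meets the endowments lower bound, then $\varphi_i(e)$ always lies in the closed interval with endpoints $\omega_i$ and $p_i$.
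\end{lemma}
\begin{proof}
If $\varphi_i(e)$ is outside the interval, some preference with peak $p_i$ ranks $\omega_i$ strictly above it. Giving that preference to $i$ does not change her assignment, which contradicts the \emph{endowments lower bound}.
\end{proof}

Call agent $k$ \textbf{insatiable} in $e$ if $p_k>\Omega$. Among feasible amounts, such an agent always prefers more. An economy containing her has excess demand.

\begin{lemma}\label{basic}
Let $\varphi$ be splitting-proof and weakly merging-proof. Let $k$ be insatiable in $e$, let $i\in N\setminus\{k\}$, and let $x=\varphi(e)$. Then:
\begin{enumerate}[(i)]
\item $x_i\le p_i$;
\item $x_i+x_k\le\varphi_k(e^{i\to k})$, with equality if $x_i<p_i$;
\item if $x_i<p_i$, then $\varphi_i(e^{k\to i})\le x_i+x_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality in (ii) is \emph{splitting-proofness} for agent $k$. If $x_i>p_i$, the two agents can merge under the name $k$, give $p_i$ to $i$, and leave more than $x_k$ to $k$. Both gain, so (i) holds. Now let $x_i<p_i$. If a merger under either name yielded more than $x_i+x_k$, both agents would gain by giving slightly more than $x_i$ to $i$ and the rest to $k$. This proves (iii) and the equality in (ii).
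\end{proof}

\section{The proportional reallocation rule}\label{proportional}

\subsection{Definition}

\property{Proportional reallocation rule, $\boldsymbol{\pi}$}{For each $e$ and each $i\in N$,
$$\pi_i(e)=\begin{cases}\min\{p_i,\lambda(e)\omega_i\}&\text{if }z(e)\ge0,\\ \max\{p_i,\lambda(e)\omega_i\}&\text{if }z(e)<0,\end{cases}$$
where $\lambda(e)$ solves the feasibility equation $\sum_{i\in N}\pi_i(e)=\Omega$.}

\noindent Under excess demand we take $\lambda(e)\ge1$, and all solutions give the same reallocation. Under excess supply the solution is unique and lies in $(0,1]$. The rule is \emph{efficient} and \emph{own-peak-only}. It meets the \emph{endowments lower bound} because $\pi_i(e)$ lies between $\omega_i$ and $p_i$.

\citet[Remark 2]{Bonifacio} shows that $\pi$ is \emph{splitting-proof}. His argument extends to a much larger class of manipulations. A coalition $S$ keeps part of its endowment out of the economy and is represented by any set $S'$ of members or guests, with any preferences. It then divides all that it controls.

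\property{Regrouping-proofness}{Let $e$ be an economy and $\emptyset\ne S\subseteq N$. Let $e'=(R',\omega')$ be an economy formed by the agents in $N\setminus S$, with unchanged characteristics, and a disjoint, possibly empty, set $S'$ with $\omega'(S')\le\omega(S)$. Then there is no $y\in\mathbb{R}^S_+$ such that $y_iP_i\varphi_i(e)$ for each $i\in S$ and
$$\sum_{i\in S}y_i=\sum_{j\in S'}\varphi_j(e')+\omega(S)-\omega'(S').$$}

\begin{lemma}\label{regroup}
The proportional reallocation rule is regrouping-proof. In particular, it is splitting-proof and weakly merging-proof.
\end{lemma}
\begin{proof}
Suppose that such a $y$ exists and that $z(e)\ge0$. No member of $S$ receives her peak at $e$, so $y_i>\pi_i(e)=\lambda(e)\omega_i$ for each $i\in S$. By feasibility, some $k\in N\setminus S$ has $\pi_k(e')<\pi_k(e)\le p_k$. Hence $e'$ has excess demand and $\lambda(e')<\lambda(e)$. Since $\lambda(e)\ge1$,
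$$\sum_{i\in S}y_i\le\lambda(e')\omega'(S')+\omega(S)-\omega'(S')\le\lambda(e)\omega(S),$$
a contradiction. If $z(e)<0$, the same argument applies with the inequalities reversed and with ``supply'' in place of ``demand''.
\end{proof}

\subsection{Characterization under excess demand}

Given a rule $\varphi$, we write $d(e)=\varphi(e)-\pi(e)$. The coordinates of $d(e)$ add up to zero. We begin with economies that contain an insatiable agent, where Lemma \ref{basic} gives us the equalities we need.\footnote{Two devices used below are familiar from claims problems and from the axiomatics of the Banzhaf value \citep[see][]{deFrutos99,Lehrer88}: renaming an agent by a split followed by a merger, and recovering a vector from its pairwise sums.}

\begin{lemma}\label{insatiable}
If $\varphi$ is splitting-proof and weakly merging-proof, then $\varphi(e)=\pi(e)$ for each economy $e$ with an insatiable agent.
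\end{lemma}
\begin{proof}
We use induction on the number $m\ge0$ of agents who are not insatiable, assuming the result for all smaller numbers. Fix a set $O$ of $m$ such agents with their characteristics, and fix the total endowment $W>0$ of the insatiable agents. Let $\mathcal{F}$ be the family of all economies with these data. For $e\in\mathcal{F}$, let $K$ be its set of insatiable agents and let $D(e)=\sum_{k\in K}d_k(e)$.

\claim{Claim 1: $d_i(e)\le0$ for each $e\in\mathcal{F}$ and each $i\in O$.}
If $\pi_i(e)=p_i$, use Lemma \ref{basic}(i). Otherwise $\pi_i(e)=\lambda(e)\omega_i<p_i$. Let $i$ give half of her endowment to an insatiable guest $j$, and call the resulting economy $e'$. Let $e''=(e')^{i\to j}$. Thus $e''$ is $e$ with $i$ replaced by $j$, and $\lambda(e)$ solves its feasibility equation. By Lemma \ref{basic}(ii) and the induction hypothesis,
$$\varphi_i(e')+\varphi_j(e')\le\varphi_j(e'')=\lambda(e)\omega_i<p_i.$$
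So Lemma \ref{basic}(iii) applies to $e'$. It gives $\varphi_i(e)\le\varphi_i(e')+\varphi_j(e')\le\pi_i(e)$.

\claim{Claim 2: $D(e)\ge0$ on $\mathcal{F}$. If $D(e)>0$, then $|K|\le m$ and $d_k(e)>0$ for each $k\in K$.}
The first assertion follows from Claim 1. If $D(e)>0$, then $m\ge1$ and some $i\in O$ has $d_i(e)\le-D(e)/m$. In particular, $\varphi_i(e)<p_i$. Let $k\in K$. Lemma \ref{basic}(ii), applied to both $\varphi$ and $\pi$, and the induction hypothesis give
$$\varphi_i(e)+\varphi_k(e)=\varphi_k(e^{i\to k})=\pi_k(e^{i\to k})\ge\pi_i(e)+\pi_k(e).$$
Hence $d_k(e)\ge D(e)/m$. Adding over $K$ yields $|K|\le m$, and the claim is proved.

\vspace{5pt}
Lemma \ref{basic}(ii), again applied to both rules, also gives
\begin{equation}\label{pairs}
d_k(e^{l\to k})=d_k(e)+d_l(e)=d_l(e^{k\to l})\quad\text{for all distinct }k,l\in K.
\end{equation}
Consequently, if an insatiable agent is replaced by a new insatiable agent with the same endowment, the newcomer inherits her coordinate of $d$. Any two economies in $\mathcal{F}$ with $|K|=1$ are linked by such replacements, through a third name if necessary. So $D$ takes a constant value $\gamma\ge0$ on these economies.

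\claim{Claim 3: $\gamma=0$.}
Suppose that $D>0$ whenever $|K|=n$. By Claim 2 and \eqref{pairs}, $d_k(e)+d_l(e)>0$ for all distinct $k,l\in K$ whenever $|K|=n+1$. So $D>0$ for these economies as well. Thus $\gamma>0$ would imply $D>0$ on all of $\mathcal{F}$, contradicting Claim 2 when $|K|>m$.

\claim{Claim 4: if $e\in\mathcal{F}$ and $|K|=2$, then $d_k(e)=0$ for each $k\in K$.}
By \eqref{pairs} and Claim 3, the two coordinates add up to zero. Replacing either agent as above therefore changes neither coordinate. Hence $d_k(e)=h(\omega_k)$ for a bounded function $h:(0,W)\to\mathbb{R}$ that does not depend on the names or preferences in $K$. It satisfies $h(W-a)=-h(a)$, so $h(W/2)=0$.

Take an economy in $\mathcal{F}$ with three insatiable agents, whose endowments are $a$, $b$ and $c=W-a-b$. By \eqref{pairs}, the pairwise sums of their coordinates of $d$ are $-h(a)$, $-h(b)$ and $-h(c)$. If $h(a)\ge0$, these are not all positive. Claim 2 then gives $D=0$, that is, $h(a)+h(b)+h(c)=0$. Therefore
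\begin{equation}\label{additive}
h(a+b)=h(a)+h(b)\quad\text{whenever }a,b>0,\ a+b<W,\text{ and }h(a)\ge0.
\end{equation}
Let $0<a<W/2$. By \eqref{additive}, $h(W/2+a)=h(a)$, and so $h(W/2-a)=-h(a)$. If $h(a)\ge0$, then \eqref{additive} gives $h(2a)=2h(a)$. If $h(a)<0$, apply \eqref{additive} to $W/2-a$ and $2a$. This gives $h(a)=-h(a)+h(2a)$, which is the same identity. As $h(W/2+a)=h(a)$, the supremum $M$ of $|h|$ over $(0,W)$ equals its supremum over $(0,W/2)$. Hence $2M\le M$ and $h=0$, proving the claim.

\vspace{5pt}
A vector with at least three coordinates is zero if all its pairwise sums are zero. By \eqref{pairs} and induction on $|K|$, we get $d_k(e)=0$ for each $e\in\mathcal{F}$ and each $k\in K$. Claim 1 and feasibility then give $d(e)=0$.
\end{proof}

Any agent can bring an insatiable guest into the economy. This extends the lemma to all economies with excess demand.

\begin{theorem}\label{demand}
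If a reallocation rule $\varphi$ is endowments-splitting-proof and weakly endowments-merging-proof, then $\varphi(e)=\pi(e)$ for each economy $e$ with $z(e)\ge0$.
\end{theorem}
\begin{proof}
Fix $i\in N$ and write $\lambda=\lambda(e)$. For $0<\delta<\omega_i$, let $e_\delta$ be the economy in which $i$ has given $\delta$ to an insatiable guest $j$. Let $s_\delta=\pi_i(e_\delta)+\pi_j(e_\delta)$. By Lemma \ref{insatiable} and \emph{splitting-proofness}, $\varphi_i(e)R_is_\delta$.

If $\lambda\omega_i\le p_i$, then $\lambda$ solves the feasibility equation of $e_\delta$, and $s_\delta=\pi_i(e)$. Otherwise $\pi_i(e)=p_i\le\lambda(\omega_i-\delta)$ for small $\delta$. The multiplier $\lambda$ then distributes more than $\Omega$ in $e_\delta$, so $\lambda(e_\delta)<\lambda$. Under $\pi$, no agent in $N\setminus\{i\}$ receives more in $e_\delta$ than in $e$, and hence $p_i\le s_\delta\le p_i+\lambda\delta$.

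In both cases $s_\delta\to\pi_i(e)$ as $\delta\to0$. By continuity of $R_i$, $\varphi_i(e)R_i\pi_i(e)$. Since $\pi_i(e)\le p_i$, this implies $\varphi_i(e)\ge\pi_i(e)$. As $i$ is arbitrary, feasibility gives $\varphi(e)=\pi(e)$.
\end{proof}

\subsection{Characterization on the whole domain}

Under excess supply, the counterpart of an insatiable agent is an agent with peak zero. But such an agent can be satiated, and then she cannot strictly gain from a merger. For this reason Theorem \ref{demand} has no mirror image (see Appendix \ref{independence}). We need the following lemma, in which invariance under mergers is required only of agents with positive shares. Its proof, in Appendix \ref{ramsey}, uses Ramsey's theorem to make up for the absence of anonymity.

\begin{lemma}\label{division}
Let $A\subseteq\mathbb{N}$ be infinite, $W>0$, and $\lambda\in(0,1]$. For each finite nonempty $K\subset A$ and each $w\in\mathbb{R}^K_{++}$ with sum $W$, let $f(w)\in\mathbb{R}^K$ satisfy $\sum_{k\in K}f_k(w)=\lambda W$ and $0\le f_k(w)\le w_k$ for each $k$. Suppose that, for each $w$ and all distinct $i,j\in K$,
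\begin{equation}\label{onesided}
f_i(w^{j\to i})\le f_i(w)+f_j(w),\quad\text{with equality if }f_i(w)>0\text{ and }f_j(w)>0.
\end{equation}
Here $w^{j\to i}$ is obtained by deleting $j$ and adding $w_j$ to $w_i$. Then $f(w)=\lambda w$ for each $w$.
\end{lemma}

\begin{theorem}\label{main}
A reallocation rule satisfies the own-peak-only property, the endowments lower bound, endowments-splitting-proofness, and weak endowments-merging-proofness if and only if it is the proportional reallocation rule.
\end{theorem}
\begin{proof}
($\Longleftarrow$) This follows from Lemma \ref{regroup} and the remarks preceding it.

\noindent($\Longrightarrow$) Let $\varphi$ satisfy the four properties. By Theorem \ref{demand}, it suffices to consider excess supply. In each claim below, $z(e)<0$. Claims 1 and 2 hold for any rule with the four properties, and thus also for $\pi$.

\claim{Claim 1: $p_i\le\varphi_i(e)\le\max\{p_i,\omega_i\}$ for each $i\in N$.}
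The upper bound follows from Lemma \ref{between}. Suppose that $\varphi_i(e)<p_i$. Since $p_i<\Omega$, by the \emph{own-peak-only} property we may assume $\Omega P_i\varphi_i(e)$. Let $i$ split with an insatiable guest. By Lemma \ref{basic}(i), each of the other agents now receives at most her peak. As $z(e)<0$, agent $i$ and her guest together receive an amount in $[p_i,\Omega]$. She prefers it to $\varphi_i(e)$, contradicting \emph{splitting-proofness}.

\claim{Claim 2: let $x=\varphi(e)$ and $i\ne j$. Then $\varphi_i(e^{j\to i})\le x_i+x_j$, with equality if $x_i>p_i$, $x_j>p_j$, and $0P_jx_j$.}
The merged economy has excess supply, so both sides are at least $p_i$. The inequality is then \emph{splitting-proofness}. If it is strict and the three conditions hold, write $\varphi_i(e^{j\to i})=y_i+y_j$ with $y_i\in[p_i,x_i)$ and $y_j\in[0,x_j)$. Both agents gain, contradicting \emph{weak merging-proofness}.

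\vspace{5pt}
Call $i$ an \textbf{interior supplier} if $0<p_i<\omega_i$. We prove that $d(e)=0$ by induction on the number of interior suppliers. From now on $e$ has $m\ge0$ of them, and the result is assumed for all smaller numbers.

\claim{Claim 3: $d_i(e)\le0$ for each $i$ with $p_i>0$.}
If $p_i\ge\omega_i$, both rules give $i$ her peak. Suppose, then, that $i$ is an interior supplier with $d_i(e)>0$. Some $k\ne i$ has $d_k(e)<0$, and so $\pi_k(e)>p_k$.

Let $e'$ be the economy in which $i$ has given $\delta>0$ to a guest $j$ with peak zero. Then $z(e')=z(e)$, and Claims 1 and 2 give $\varphi_i(e')\ge\varphi_i(e)-\delta$. Also, $\lambda(e')\to\lambda(e)$ as $\delta\to0$, because every limit point solves the feasibility equation of $e$. Fix $\delta$ so small that $i$ is still an interior supplier and
\begin{equation}\label{three}
d_i(e')>0,\qquad\pi_k(e')>p_k,\qquad\pi_j(e')>0=p_j.
\end{equation}
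Since $0<p_i<\varphi_i(e')$, we may change $R_i$, keeping its peak, so that $0P_i\varphi_i(e')$. By the \emph{own-peak-only} property, \eqref{three} is preserved. We keep the name $e'$ for this economy, and let $x=\varphi(e')$.

Consider any agent $l\ne i$ of $e'$. If $x_l=p_l$, then $d_l(e')\le0$, strictly so if $l\in\{j,k\}$. If $x_l>p_l$, then $p_l<\omega_l$ by Claim 1, so $(e')^{i\to l}$ has $m-1$ interior suppliers. Claim 2, applied to both rules, and the induction hypothesis give
$$x_i+x_l=\varphi_l((e')^{i\to l})=\pi_l((e')^{i\to l})\le\pi_i(e')+\pi_l(e'),$$
that is, $d_l(e')\le-d_i(e')$. Thus all coordinates of $d(e')$ other than $d_i(e')$ are nonpositive, and those of $j$ and $k$ are negative. Since $d(e')$ adds up to zero, none of them can be at most $-d_i(e')$. Therefore $x_l=p_l$ for each $l\ne i$.

Now let $i$ split again, keeping the endowment $p_i$ and giving the rest to a second guest with peak zero. The new economy has $m-1$ interior suppliers, so $\varphi$ agrees with $\pi$ there. Every agent receives at least her peak, and $j$ receives strictly more. Hence $i$ and her second guest together receive less than $x_i$. This contradicts Claim 2.

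\claim{Claim 4: $d(e)=0$.}
Write $\lambda=\lambda(e)$, $K=\{k\in N:p_k=0\}$, and $B=\{i\in N:0<p_i<\lambda\omega_i\}$. By Claims 1 and 3, $d_i(e)=0$ for $i\notin B\cup K$. If $K=\emptyset$, Claim 3 and feasibility complete the proof. Otherwise, there are three cases.

\emph{Case 1: $B=\emptyset$.} Keep the agents in $N\setminus K$ fixed. Replace $K$ by any nonempty set of agents with peak zero and total endowment $W=\omega(K)$. This changes none of $z$, $\lambda$, $B$ and $m$. So the agents in $N\setminus K$ always receive their peaks, and the others share $\lambda W$. By Claims 1 and 2, their shares satisfy the hypotheses of Lemma \ref{division}. Hence $d(e)=0$.

\emph{Case 2: $B\ne\emptyset$ and $|K|\ge2$.} Fix $i\in B$ and let $l\in(B\cup K)\setminus\{i\}$. Economy $e^{i\to l}$ has multiplier $\lambda$ and $m-1$ interior suppliers. By Claim 2 and the induction hypothesis, $\varphi_i(e)+\varphi_l(e)\ge\lambda(\omega_i+\omega_l)$. With Claim 3, this gives $d_l(e)\ge-d_i(e)\ge0$. There are at least two such agents $l$, and $d(e)$ adds up to zero. Hence $d(e)=0$.

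\emph{Case 3: $B\ne\emptyset$ and $K=\{k\}$.} Let $k$ give half of her endowment to a guest with peak zero. By Case 2, each of the two then receives $\lambda\omega_k/2>0$. The equality in Claim 2 gives $d_k(e)=0$. Claim 3 and feasibility then give $d(e)=0$.
\end{proof}

Appendix \ref{independence} shows that none of the four properties can be dropped, even if \emph{efficiency} is added.

\section{Variable population manipulations}\label{manip}

We now return to the four properties studied by \cite{Bonifacio} and to his iterative reallocation rules. All we need about these rules is contained in his Theorem 1 and Lemma 1: they are \emph{efficient}, meet the \emph{endowments lower bound}, and satisfy the following property.\footnote{His domain also admits zero endowments. The impossibility proofs in this section use only positive endowments, so they apply on that domain too.}

\property{One-sided endowments monotonicity}{Let $e=(R,\omega)$ and $e'=(R,\omega')$, with $\omega'_i\ge\omega_i$ for each $i\in N$. If $z(e')\ge0$, then $\varphi_i(e')R_i\varphi_i(e)$ for each $i$. If $z(e)\le0$, then $\varphi_i(e)R_i\varphi_i(e')$ for each $i$.}

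\subsection{Withdrawal-proofness}

A rule is \emph{withdrawal-proof} if two agents cannot both strictly gain when one of them stays out with her endowment and they later divide what they hold. This is the case of \emph{regrouping-proofness} in which $S=\{i,j\}$, $S'=\{i\}$, and $i$ keeps her characteristics. \emph{Strategy-proofness} is the case in which $S=S'=\{i\}$ and only $R_i$ changes. Theorem \ref{main} and Lemma \ref{regroup} thus give the following.

\begin{corollary}\label{coalitions}
Let $\varphi$ be own-peak-only and meet the endowments lower bound. Then $\varphi$ is splitting-proof and weakly merging-proof if and only if it is regrouping-proof. In that case it is also efficient, invariant under renaming of the agents, withdrawal-proof, and strategy-proof.
\end{corollary}

\subsection{Endowments-merging-proofness}

The original property also excludes mergers that leave one partner indifferent.

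\property{Endowments-merging-proofness}{For each $e$ and all distinct $i,j\in N$, there is no $(y_i,y_j)\in\mathbb{R}^2_+$ with $y_i+y_j=\varphi_i(e^{j\to i})$, $y_iR_i\varphi_i(e)$, and $y_jR_j\varphi_j(e)$, at least one of the two preferences being strict.}

\begin{theorem}\label{nomerge}
No efficient reallocation rule that meets the endowments lower bound is endowments-merging-proof. No endowments-splitting-proof rule is endowments-merging-proof either.
\end{theorem}
\begin{proof}
Suppose that $\varphi$ contradicts one of the two statements. Let $e$ have agents $1,2,3$, peaks $(0,5,5)$, and endowments $(2,1,1)$. Then
$$\varphi_1(e)=0\quad\text{and}\quad\varphi_i(e^{1\to i})=3\ \text{ for }i=2,3.$$
In the first case this follows from \emph{efficiency} and the \emph{endowments lower bound}, and in the second from Theorem \ref{demand}. Some $i\in\{2,3\}$ has $\varphi_i(e)\le2$. If agent 1 merges with her, the division $(y_1,y_i)=(0,3)$ leaves agent 1 indifferent and makes $i$ better off.
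\end{proof}

\begin{corollary}
No iterative reallocation rule is endowments-merging-proof.
\end{corollary}

Lemma 4 of \cite{Bonifacio} asserts the opposite. Inequality (15) in its proof is deduced from \emph{withdrawal-proofness}. That property imposes nothing when the withdrawing agent already receives her peak, as agent 1 does here.

\subsection{Endowments-splitting-proofness}

\begin{theorem}\label{nosplit}
No efficient and one-sided endowments monotonic reallocation rule is endowments-splitting-proof.
\end{theorem}
\begin{proof}
Suppose that $\varphi$ has the three properties. Let $e$ have agents $1,2,3,4$, peaks $(5,5,5,0)$, and unit endowments. Let $x=\varphi(e)$. For $\{i,j,k\}=\{1,2,3\}$, let $e_{-k}$ be $e$ without agent $k$ and her endowment. By \emph{efficiency}, agent 4 receives zero in $e$, $e_{-k}$ and $e^{k\to j}$.

\emph{Splitting-proofness} gives $\varphi_j(e^{k\to j})\ge x_j+x_k$, and hence $x_i\ge\varphi_i(e^{k\to j})$. Economy $e^{k\to j}$ is obtained from $e_{-k}$ by raising the endowment of $j$. So monotonicity gives $x_i\ge\varphi_i(e_{-k})$. Exchanging the roles of $i$ and $j$ and adding,
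$$x_i+x_j\ge\varphi_i(e_{-k})+\varphi_j(e_{-k})=3.$$
Adding over the three pairs gives $8\ge9$, a contradiction.
\end{proof}

\begin{corollary}
No iterative reallocation rule is endowments-splitting-proof.
\end{corollary}

The claim to the contrary in \cite{Bonifacio} rests on the statement that $\pi$ is iterative. But $\pi$ is not \emph{one-sided endowments monotonic}: in the economies above, $\pi_i(e_{-k})=3/2$ and $\pi_i(e^{k\to j})=4/3$.

\subsection{Pre-delivery-proofness}

A rule is \emph{pre-delivery-proof} if no agent $i$ gains when another agent $j$ leaves with $\varphi_j(e)$ and $i$ enters with endowment $\omega_i+\omega_j-\varphi_j(e)$, whenever this endowment is admissible. \citet[Theorem 2]{Bonifacio} shows that no \emph{efficient} and \emph{own-peak-only} rule meeting the \emph{endowments lower bound} has this property. By Theorem \ref{demand}, there is also a conflict among the immunity requirements themselves.

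\begin{corollary}
No reallocation rule is splitting-proof, weakly merging-proof, and pre-delivery-proof.
\end{corollary}
\begin{proof}
In the economy used for Theorem \ref{nomerge}, such a rule selects $(0,2,2)$ by Theorem \ref{demand}. If agent 1 leaves with her assignment, agent 2 enters with endowment 3. She then receives 3, which she prefers to 2.
\end{proof}

\section{Final comments}\label{final}

The restriction to positive endowments cannot be removed. If zero endowments are allowed, no rule is both \emph{splitting-proof} and \emph{weakly merging-proof}. To see this, set $\omega_1=\omega_2=\omega_3=0$ in the proof of Theorem \ref{nosplit}. Lemma \ref{basic} remains valid, so agent 4 still receives zero. Now $e^{k\to j}=e_{-k}$, and monotonicity is not needed. We get $x_i+x_j\ge1$ for each of the three pairs, although $x_1+x_2+x_3=1$.

Our characterizations use infinitely many potential agents, peaks above the total endowment and, for Theorem \ref{main}, peaks equal to zero. We do not know which rules are immune to both manipulations when the population is bounded. Nor do we have a description of all such rules under excess supply when the other two axioms of Theorem \ref{main} are dropped.

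\appendix

\section{Independence of axioms in Theorem \ref{main}}\label{independence}

We exhibit four \emph{efficient} rules different from $\pi$, each satisfying three of the axioms. By Theorem \ref{main}, each violates the fourth.

One observation serves for all of them. Suppose that, under an \emph{efficient} rule, a merger or a split leads from $e$ to $e'$ and strictly benefits the manipulating agents. Then none of these agents receives her peak at $e$. By feasibility, some uninvolved agent receives less at $e'$ than at $e$ if $z(e)\ge0$, and more if $z(e)<0$. By \emph{efficiency}, $e$ and $e'$ then both have excess demand or both have excess supply.

\property{Reallocation rules $\boldsymbol{\varphi^0}$ and $\boldsymbol{\varphi^2}$}{For $\alpha\in\{0,2\}$, let
$$\varphi^\alpha_i(e)=\begin{cases}\min\{p_i,\omega_i+\mu(e)\omega_i^\alpha\}&\text{if }z(e)\ge0,\\ \max\{p_i,\omega_i-\mu(e)\omega_i^\alpha\}&\text{if }z(e)<0,\end{cases}$$
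where $\mu(e)\ge0$ ensures feasibility.\footnote{Rule $\varphi^0$ is the uniform reallocation rule \citep[see][]{Klaus98}. Power weights play a similar role in \cite{SM26}.}}

\noindent Both rules are \emph{own-peak-only} and meet the \emph{endowments lower bound}. By the observation, a profitable manipulation lowers $\mu$. It must also raise the manipulators' total purchase under excess demand, or their total sale under excess supply. So it must raise the sum of their weights $\omega_i^\alpha$. A merger does not do so when $\alpha=0$, and a split does not do so when $\alpha=2$. Hence $\varphi^0$ is \emph{weakly merging-proof} and $\varphi^2$ is \emph{splitting-proof}. With peaks $(0,7,7)$ and endowments $(3,1,2)$, agent 2 receives $2.5$ under $\varphi^0$, $1.6$ under $\varphi^2$, and $2$ under $\pi$.

In an economy with excess supply, say that $i$ \emph{absorbs} if all other agents receive their peaks and $i$ receives the rest.

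\property{Reallocation rule $\boldsymbol{\varphi^{\mathrm{low}}}$}{Under excess demand, apply $\pi$. Under excess supply, the agent with the lowest index absorbs.}

\noindent This rule is \emph{own-peak-only}, and it differs from $\pi$ in any economy formed by two agents with peak zero. By the observation and Lemma \ref{regroup}, we need only check manipulations between economies with excess supply. No merger benefits both partners, since only one agent is away from her peak. If that agent splits, she or her guest absorbs, so no uninvolved agent receives more. Hence the rule is \emph{weakly merging-proof} and \emph{splitting-proof}.

Call agent $i$ \emph{tolerant} in $e$ if $\omega_i<p_i$ and $\Omega R_i\omega_i$.

\property{Reallocation rule $\boldsymbol{\varphi^{\mathrm{tol}}}$}{If there is excess supply and some agent is tolerant, the tolerant agent with the lowest index absorbs. Otherwise, apply $\pi$.}

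\noindent An agent who absorbs receives an amount in $[p_i,\Omega]$, so the \emph{endowments lower bound} holds. Again we need only check manipulations from $e$ to $e'$ with excess supply in both. They do not affect whether an uninvolved agent is tolerant.

Suppose that $e$ has a tolerant agent. The agent who absorbs remains tolerant after a split, so the argument given for $\varphi^{\mathrm{low}}$ applies. Suppose now that $e$ has none. If $e'$ has none either, use Lemma \ref{regroup}. A profitable merger cannot create a tolerant agent, because agents away from their peaks at $\pi(e)$ have $p_i<\omega_i$. If a split creates one, the splitting agent or her guest absorbs, and no uninvolved agent receives more. So the rule has both immunity properties.

Finally, with peaks $(2,0)$, endowments $(1,3)$, and $4P_11$, the rule selects $(4,0)$, whereas $\pi$ selects $(2,2)$.

\begin{table}[h]
\small\centering
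\begin{tabular}{|c|c|c|c|c|}
\hline
&Own-peak-only&Endow.\ LB&Splitting-proof&Weakly merging-proof\\
\hline\hline
$\varphi^{\mathrm{tol}}$&$-$&$+$&$+$&$+$\\ \hline
$\varphi^{\mathrm{low}}$&$+$&$-$&$+$&$+$\\ \hline
$\varphi^0$&$+$&$+$&$-$&$+$\\ \hline
$\varphi^2$&$+$&$+$&$+$&$-$\\ \hline
\end{tabular}
\caption{\emph{Each rule violates exactly one axiom of Theorem \ref{main}.}}
\end{table}

\section{Proof of Lemma \ref{division}}\label{ramsey}

We use the theorem of \cite{Ramsey30}: if the $r$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $r$-element subsets of the same color.\footnote{Using this theorem to make a procedure depend only on the order of names is a known device in computer science; see \cite{NS95}.}

Let $E=\lambda W$. For distinct $i,j\in A$ and $a\in(0,W)$, let $F_{ij}(a)$ be the share of $i$ when $i$ holds $a$ and $j$ holds $W-a$. Let $\overline F(a)$ and $\underline F(a)$ be the supremum and the infimum of $F_{ij}(a)$ over all such ordered pairs. Note that $\overline F(a)\le a$.

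\claim{Claim 1: if $0<a<b<W$, then $\overline F(b)\le\overline F(a)+\overline F(b-a)$ and $\overline F(b)\le\underline F(a)+b-a$.}
Let distinct agents $i$, $k$ and $j$ hold $a$, $b-a$ and $W-b$, respectively, and let $x$ be the vector of their shares. Applying the inequality in \eqref{onesided} to each pair, and using that shares add up to $E$, we get
$$\max\{F_{ij}(b),F_{kj}(b)\}\le x_i+x_k,\qquad x_i\le\min\{F_{ij}(a),F_{ik}(a)\},$$
and $x_k\le F_{kj}(b-a)\le b-a$. The first assertion follows. It also follows that $F_{\sigma'}(b)\le F_\sigma(a)+b-a$ whenever the ordered pairs $\sigma$ and $\sigma'$ differ in at most one entry. Any two ordered pairs are linked by a finite chain of such changes. Dividing $[a,b]$ into one subinterval for each link gives the second assertion.

\claim{Claim 2: if $n\ge3$ and $\delta=W/n<E$, then $\underline F(\delta)\le E/(n-1)$.}
For $t\in\{1,\dots,n-1\}$ and $K\subset A$ with $|K|=n-t+1$, let $w^t(K)$ give $t\delta$ to the smallest member of $K$ and $\delta$ to each of the others. List the coordinates of $f(w^t(K))$ in increasing order of the agents' names. This gives a point of $[0,W]^{n-t+1}$.

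For each integer $q\ge1$, partition these cubes into finitely many cells of diameter at most $1/q$. Apply Ramsey's theorem successively for each $t$. We obtain an infinite $H_q\subseteq A$ such that, for each $t$, all points $f(w^t(K))$ with $K\subset H_q$ lie in one cell. By compactness, there are vectors $\xi^1,\dots,\xi^{n-1}$ such that, along a subsequence of values of $q$,
$$\sup_{K\subset H_q,\ |K|=n-t+1}\|f(w^t(K))-\xi^t\|\to0\quad\text{for each }t.$$
All limits below are taken along this subsequence. Each $\xi^t$ is nonnegative and adds up to $E$. If one of its coordinates is positive, so is the corresponding share for all $K\subset H_q$ once $q$ is large.

We first show that $0<\xi^1_1<E$. All coordinates of $\xi^1$ are at most $\delta<E$, so two of them, say those of ranks $r<s$, are positive. Take $K\subset H_q\setminus\{\min H_q\}$ with $|K|=n$. Obtain $K'$ by replacing its $r$-th member with $\min H_q$. The $s$-th member is the same agent in both sets. Merging the $r$-th member of $K$ into this agent gives the same profile as merging the first member of $K'$ into her. For large $q$, \eqref{onesided} holds with equality for the former merger. In the limit, $\xi^1_r+\xi^1_s\le\xi^1_1+\xi^1_s$, so $\xi^1_1>0$.

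Next, let $t\le n-2$ and suppose that $0<\xi^t_1<E$. Merging any other member of $K$ into the first turns $w^t(K)$ into a profile of the form $w^{t+1}(\cdot)$. Taking limits in \eqref{onesided},
$$\xi^{t+1}_1\le\xi^t_1+\xi^t_s\quad\text{for each }s\ge2,\quad\text{with equality if }\xi^t_s>0.$$
The largest of these $\xi^t_s$ is positive, so equality holds for it. Hence they are all equal, with common value $(E-\xi^t_1)/(n-t)$, and
$$E-\xi^{t+1}_1=\frac{n-t-1}{n-t}\,(E-\xi^t_1).$$
In particular, $0<\xi^{t+1}_1<E$. By induction,
$$\xi^{n-1}_2=E-\xi^{n-1}_1=\frac{E-\xi^1_1}{n-1}\le\frac{E}{n-1}.$$
Since $\xi^{n-1}_2$ is a limit of numbers of the form $F_{ij}(\delta)$, the claim follows.

\claim{Claim 3: $F_{ij}(a)=\lambda a$ for all distinct $i,j\in A$ and each $a\in(0,W)$.}
Let $n$ be large and $b=W/(n-1)$. By Claims 1 and 2,
$$\overline F(b)\le\frac{E}{n-1}+b-\frac Wn=\Big(\lambda+\frac1n\Big)b.$$
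Write $a$ as an integer multiple of $b$ plus a remainder smaller than $b$. Subadditivity of $\overline F$ gives $\overline F(a)\le(\lambda+1/n)a+b$. Letting $n\to\infty$, we get $\overline F(a)\le\lambda a$. Since $F_{ij}(a)+F_{ji}(W-a)=\lambda W$, the claim follows.

\vspace{5pt}
The lemma thus holds when $|K|\le2$. Let $|K|\ge3$ and assume that it holds for smaller sets. By \eqref{onesided}, $f_i(w)+f_j(w)\ge\lambda(w_i+w_j)$ for each pair. Summed over all pairs, both sides equal $(|K|-1)E$, so each of these inequalities is an equality. All pairwise sums of $f(w)-\lambda w$ therefore vanish, and $f(w)=\lambda w$.\hfill$\square$

\end{document}
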